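\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\begin{document}
\title{A Short Analysis of Personalized Submodular Maximization with Two Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Analysis of Personalized Submodular Maximization}
\institute{}
\maketitle

\begin{abstract}
In personalized submodular maximization, two candidate sets are prepared for $m$ users, and every user takes the one she prefers. Yuan and Tang proposed to split the users into two groups and to compute one candidate per group. For monotone submodular utilities, they state a ratio of $1-1/e$ when all splits are tried, and a ratio that improves on $(1-1/e)/2$ by a term of order $1/\sqrt{m}$ when enough random splits are tried. We give a short, self-contained proof of both guarantees with the original constants. One deterministic inequality yields the first guarantee and the factor $1/2$. The additional term follows from an induction of a few lines and a geometric series. No estimate of the binomial distribution is needed.
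\end{abstract}

\section{Introduction}
Submodular functions describe utilities with diminishing returns, such as the value a user draws from a list of recommended items. When there are many users, with utilities $f_1,\cdots,f_m$, one common list may serve them poorly, while one list per user may be too expensive. Yuan and Tang \cite{yuan2024} studied a compromise, in which two lists are offered and each user is credited with the better one.

Both of their algorithms partition the users into two groups and optimize for each group separately. For constant $m$ they try every partition and obtain the ratio $1-1/e$. Their theorem for general $m$ states that the best of $T$ random partitions achieves, in expectation, the ratio $(1-1/e)\rho$, where
\begin{equation}
\label{eq:rho}
\rho=\max\Big\{\frac12,\ \gamma(T)\Big(\frac12+\frac{\epsilon}{\sqrt m}\Big)\Big\},
\qquad
\gamma(T)=1-\Big(\frac12+\epsilon\frac{e}{\pi}\Big)^T .
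\end{equation}

In this paper, we prove both theorems by a simpler argument. We attach to each user a sign, which records whether a partition puts her on the same side as the optimal solution does. The value obtained from the partition is then bounded below in terms of one weighted sum of these signs (Lemma \ref{lem:round}). This single inequality replaces the auxiliary optimization problem and the first three lemmas of \cite{yuan2024}. To analyze $T$ rounds, we construct a random test that a partition passes with a prescribed probability and that is positively correlated with every sign (Lemma \ref{lem:test}). We then look at the first round that passes. Since the correlation holds user by user, unequal utilities are handled by linearity of expectation. The only outside result we use is the guarantee of the greedy algorithm.

\subsection{Related Work}
The closest work is \cite{yuan2024}, to which the problem, the two algorithms and the statements of the two theorems are due. We know of no other proof of the sampling guarantee. The argument there rests on a quoted anti-concentration bound,
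$\Pr[\mathrm{Bin}(r,1/2)\geq r/2+\epsilon\sqrt r]\geq 1/2-\epsilon e/\pi$,
which is applied to each side of the optimal partition. That route needs repair in two places. First, the bound does not hold for all $r$ and $\epsilon$: for $r=2$ and $\epsilon=0.1$, its left side is $1/4$ and its right side exceeds $0.41$. Second, the favorable events for the two sides may occur in different rounds, whereas the output comes from a single round. Neither step appears in our proof.

Choosing a few solutions so that each customer receives the best of them is a segmentation problem in the sense of Kleinberg, Papadimitriou and Raghavan \cite{kleinberg2004}. The correspondence between candidates and partitions of the customers, as well as the baseline factor $1/2$ for additive utilities, are known from that literature \cite{kleinberg2004,dodis1999}.

The induction in Lemma \ref{lem:test} splits a probability $p$ into $p\pm d$ and tracks the quantity $p(1-p)$. We borrow this device from repeated games with incomplete information, specifically from Zamir's lower bound of order $p(1-p)/\sqrt n$ on the value of an $n$-stage game \cite{zamir1972}; see also \cite{mertens1977}. Taking the first sample that passes a test is ordinary rejection sampling. Our contribution is to combine these ideas with Lemma \ref{lem:round}. For unweighted sums of signs, Orabona and P\'al \cite{orabona2015} give lower bounds on the expected maximum that grow with the number of samples, using binomial tail estimates and Stirling's formula.

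\section{Problem Formulation}
Let $\Omega$ be a finite set of items and let $f_1,\cdots,f_m:2^\Omega\rightarrow\mathbb{R}_{\geq0}$. A set $S\subseteq\Omega$ is \emph{feasible} if $|S|\leq k$. The problem is the following.

\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
\small
$\textbf{P.0}$\quad Maximize $F(S_1,S_2)=\sum_{i\in[m]}\max\{f_i(S_1),f_i(S_2)\}$\\
over all pairs of feasible sets $S_1,S_2$.
\end{minipage}}
\end{center}

An \emph{$\alpha$-approximation subroutine} takes a group $A\subseteq[m]$ and returns a feasible set $C(A)$ such that
\[
\sum_{i\in A}f_i(C(A))\geq\alpha\sum_{i\in A}f_i(S)\quad\mbox{for every feasible }S.
\]
If every $f_i$ is monotone and submodular, then so is $\sum_{i\in A}f_i$, and the greedy algorithm is such a subroutine with $\alpha=1-1/e$ \cite{nemhauser1978}. We make no other use of submodularity.

Fix an optimal pair $(S_1^*,S_2^*)$, of value $OPT$, and define
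\[
w_i=\max\{f_i(S_1^*),f_i(S_2^*)\},\qquad
A^*=\{i\in[m]\mid f_i(S_1^*)\geq f_i(S_2^*)\}.
\]
Thus $w_i\geq0$ and $\sum_i w_i=OPT$. The \emph{sign vector} of a group $A$ has $\sigma_i=1$ if $i$ belongs to both or neither of $A$ and $A^*$, and $\sigma_i=-1$ otherwise. We write
\[
X(\sigma)=\sum_{i\in[m]}w_i\sigma_i .
\]

\section{Algorithm Analysis for Constant $m$}
Both algorithms of \cite{yuan2024} are instances of Algorithm \ref{alg:main}. In the \textsf{Enumeration-based Algorithm}, the list $\mathcal{L}$ contains all $2^m$ subsets of $[m]$.

\begin{algorithm}[hptb]
\caption{\textsf{Best Partition from a List $\mathcal{L}$} \cite{yuan2024}}
\label{alg:main}
\begin{algorithmic}[1]
\FOR{each group $A$ in $\mathcal{L}$}
\STATE $B\leftarrow[m]\setminus A$
\STATE compute the pair $(C(A),C(B))$
\ENDFOR
\RETURN a computed pair $(S_1,S_2)$ with the largest value of $F$
\end{algorithmic}
\end{algorithm}

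We begin by bounding the value of a single round.

\begin{lemma}
\label{lem:round}
Let $A\subseteq[m]$ have sign vector $\sigma$, and let $B=[m]\setminus A$. Given an $\alpha$-approximation subroutine,
\[
F(C(A),C(B))\geq\frac{\alpha}{2}\big(OPT+|X(\sigma)|\big).
\]
\end{lemma}
\emph{Proof:} We have
\begin{align*}
F(C(A),C(B))&\geq\sum_{i\in A}f_i(C(A))+\sum_{i\in B}f_i(C(B))\\
&\geq\alpha\Big(\sum_{i\in A}f_i(S_1^*)+\sum_{i\in B}f_i(S_2^*)\Big)
\geq\alpha\sum_{i:\,\sigma_i=1}w_i ,
\end{align*}
where the last inequality holds because a user with $\sigma_i=1$ contributes exactly $w_i$ and the other terms are nonnegative. Exchanging $S_1^*$ and $S_2^*$ in the second step gives the lower bound $\alpha\sum_{i:\,\sigma_i=-1}w_i$ instead. These two bounds equal $\frac{\alpha}{2}(OPT\pm X(\sigma))$. $\Box$

The enumeration includes $A=A^*$, for which $X(\sigma)=OPT$, so its output has value at least $\alpha\, OPT$. The greedy subroutine now gives the first theorem of \cite{yuan2024}.

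\begin{theorem}
\label{thm:enum}
For monotone submodular $f_1,\cdots,f_m$, the \textsf{Enumeration-based Algorithm} has approximation ratio $1-1/e$ for $\textbf{P.0}$.
\end{theorem}

\section{Algorithm Analysis for Large $m$}
In the \textsf{Sampling-based Algorithm}, the list $\mathcal{L}$ consists of $T\geq1$ independent, uniformly random subsets of $[m]$. Their sign vectors $\sigma^1,\cdots,\sigma^T$ are therefore independent and uniform on $\{-1,1\}^m$. By Lemma \ref{lem:round}, it remains to bound $\mathbb{E}[\max_t|X(\sigma^t)|]$ from below.

The next lemma constructs our test. The reader may think of $g(\sigma)$ as the probability that a round with sign vector $\sigma$ passes. The test is used only in the analysis.

\begin{lemma}
\label{lem:test}
Let $\sigma$ be uniform on $\{-1,1\}^m$ and let $\delta_m=\sqrt{2/(m+1)}$. For every $p\in[0,1]$ there is a function $g=g_{m,p}:\{-1,1\}^m\rightarrow[0,1]$ such that
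\[
\mathbb{E}[g(\sigma)]=p
\qquad\mbox{and}\qquad
\mathbb{E}[g(\sigma)\sigma_i]\geq\delta_m\,p(1-p)\quad\mbox{for all }i\in[m].
\]
\end{lemma}
\emph{Proof:} We use induction on $m$, starting from the constant $g_{0,p}=p$. For $m\geq1$, put $v=p(1-p)$ and $p'=p+\delta_m v\,\sigma_m$. Since $\delta_m v\leq v\leq\min\{p,1-p\}$, we have $p'\in[0,1]$, and we may define
\[
g(\sigma)=g_{m-1,\,p'}(\sigma_1,\cdots,\sigma_{m-1}).
\]
Then $\mathbb{E}[g\mid\sigma_m]=p'$, so $\mathbb{E}[g]=p$ and $\mathbb{E}[g\sigma_m]=\delta_m v$. For $i<m$, conditioning on $\sigma_m$ and applying the induction hypothesis gives
\[
\mathbb{E}[g\sigma_i]\geq\delta_{m-1}\,\mathbb{E}[p'(1-p')]
=\delta_{m-1}\,v\,(1-\delta_m^2v)\geq\delta_m v ,
\]
where the last inequality holds because $v\leq1/4$ implies
$1-\delta_m^2v\geq1-\frac{1}{2(m+1)}\geq\sqrt{1-\frac{1}{m+1}}=\delta_m/\delta_{m-1}$. $\Box$

We now compare the best round with the first round that passes.

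\begin{lemma}
\label{lem:sample}
Given an $\alpha$-approximation subroutine, the output of the \textsf{Sampling-based Algorithm} satisfies, for every $q\in[0,1]$,
\[
\mathbb{E}[F(S_1,S_2)]\geq\alpha\Big(\frac12+\frac{q\,(1-q^T)}{\sqrt{2m+2}}\Big)OPT.
\]
\end{lemma}
\emph{Proof:} Take $g$ from Lemma \ref{lem:test} with $p=1-q$. Since $w_i\geq0$ and $\sum_iw_i=OPT$, we have $\mathbb{E}[g(\sigma)X(\sigma)]\geq\delta_m\,q(1-q)\,OPT$. The numbers
\[
\lambda_t=g(\sigma^t)\prod_{s<t}\big(1-g(\sigma^s)\big),\qquad t\in[T],
\]
are nonnegative and sum to $1-\prod_t(1-g(\sigma^t))\leq1$. Hence,
\begin{align*}
\mathbb{E}\big[\max_t|X(\sigma^t)|\big]
&\geq\sum_{t=1}^T\mathbb{E}[\lambda_tX(\sigma^t)]
=\sum_{t=1}^Tq^{t-1}\,\mathbb{E}[g(\sigma)X(\sigma)]\\
&\geq\delta_m\,q\,(1-q^T)\,OPT,
\end{align*}
where the equality uses the independence of the rounds and $\mathbb{E}[1-g]=q$. The claim follows from Lemma \ref{lem:round}, because $\delta_m/2=1/\sqrt{2m+2}$. $\Box$

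To recover the factor $\rho$ of (\ref{eq:rho}), we choose $q$ so that $1-q^T=\gamma(T)$.

\begin{corollary}
\label{cor:main}
Given an $\alpha$-approximation subroutine, for every $\epsilon\geq0$ the \textsf{Sampling-based Algorithm} has expected value at least $\alpha\min\{1,\rho\}\,OPT$.
\end{corollary}
\emph{Proof:} Lemma \ref{lem:round} gives the factor $1/2$ in every round, so we may assume $\rho>1/2$. Then $\gamma(T)>0$, which means that $\epsilon e/\pi<1/2$. Consequently $q=\frac12+\epsilon\frac{e}{\pi}$ lies in $[1/2,1)$ and satisfies $q\geq2\epsilon e/\pi\geq1.7\epsilon$.

If $m\geq3$, then $\sqrt{2m+2}\leq\sqrt{8m/3}\leq1.7\sqrt m$. The factor in Lemma \ref{lem:sample} is therefore at least
$\frac12+\gamma(T)\frac{\epsilon}{\sqrt m}\geq\rho$.

If $m\leq2$, note that a round whose signs are all equal has value at least $\alpha\,OPT$ by Lemma \ref{lem:round}. For $m=1$, every round is of this kind. For $m=2$, such a round occurs with probability $1-2^{-T}\geq\gamma(T)\geq\rho$, where the last step uses $\epsilon<\pi/(2e)<1/\sqrt2$. $\Box$

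With the greedy subroutine, we obtain the main theorem of \cite{yuan2024}.

\begin{theorem}
\label{thm:sample}
For monotone submodular $f_1,\cdots,f_m$, every $T\geq1$ and every $\epsilon\geq0$, the \textsf{Sampling-based Algorithm} with $T$ rounds has expected approximation ratio at least $(1-1/e)\min\{1,\rho\}$ for $\textbf{P.0}$, where
$\rho=\max\{\frac12,\gamma(T)(\frac12+\frac{\epsilon}{\sqrt m})\}$ and
$\gamma(T)=1-(\frac12+\epsilon\frac{e}{\pi})^T$.
\end{theorem}

The truncation at $1$ only makes explicit a restriction that is implicit in \cite{yuan2024}, whose proof assumes $\frac12+\frac{\epsilon}{\sqrt m}\in[0,1]$. Indeed, $\rho>1$ requires $\sqrt m/2<\epsilon<\pi/(2e)$ and hence $m=1$. In that case the algorithm merely runs the subroutine for a single user.

\paragraph{Discussion on a Larger Number of Candidates.}
The proof of Lemma \ref{lem:round} also covers the extension to $l$ candidates considered in \cite{yuan2024}. Let $S_1^*,\cdots,S_l^*$ be optimal, assign to each user $i$ one favorite among them, and let $w_i$ be its value to her. Given a partition $A_1,\cdots,A_l$ and a shift $s$, compare $C(A_j)$ with $S^*_{j+s}$, taking indices modulo $l$. The computed candidates have value at least $\alpha$ times the total weight of the users who are thereby matched with their favorite. Each user is so matched for exactly one shift, so every partition achieves the ratio $\alpha/l$. The partition by favorites, which enumeration tries, achieves the ratio $\alpha$.

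\end{document}
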